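\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}

\title[Power and weights with large voters]{Approximating power by weights in the presence of large voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a weighted game with relative weights $w_1\ge\dots\ge w_n$ and quota $q$, put
$\mu=\min\{q,1-q\}$. The nucleolus and every representation-compatible power index
are known to be within $2w_1/\mu$ of the weights in the $1$-norm. For
representation-compatible indices and games without passers and vetoers we prove the
bound $32\gamma_3/\mu$, where $\gamma_3=\max_i(w_i-w_{i+3}-w_{i+6}-\cdots)$. This
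invariant never exceeds $w_1$, and it can be exponentially small in $n$ while $w_1$
stays bounded away from zero. The statement becomes false if the step $3$ is replaced
by $2$. For the nucleolus we prove an analogous bound for every step $m>1/\mu$. We
also bound the error in terms of the Laakso--Taagepera index, again in the absence of
passers and vetoers, and find the asymptotically optimal coefficient of $w_1$ for
representation-compatible indices.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that three investors own 20\%, 12\%, and 8\% of a company, that no other
holding exceeds 0.01\%, and that a motion needs half of the shares. Are the shares a
good estimate of the owners' power? If power is measured by the nucleolus
\cite{schmeidler}, the minimum sum representation index \cite{freixas}, or an average
of representations \cite{kaniovski}, then the best general estimate available limits
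the total error to 80\%. It is so weak because it takes only the largest holding into
account. We will see that the error is in fact at most 0.12\%. The many small
holdings act as a ruler against which the large ones are measured, and the error is
governed by the resolution of this ruler.

Let $w_1\ge\dots\ge w_n$ be relative weights, $\Delta=w_1$, $0<q<1$ the quota, and
$\mu=\min\{q,1-q\}$. A vector $x$ of relative weights is \emph{feasible} for the game
$[q;w]$ if it defines the same game for a suitable quota. A power index is
\emph{representation-compatible} if its values are feasible. Kurz
\cite{kurz_approx} proved that $\Vert x-w\Vert_1\le4\Delta/\mu$ for all feasible
$x$, and hence for all such indices. He later halved the constant and treated the
maximum norm.

\begin{Theorem}[{\cite[Theorems 4.3 and 4.6, Corollary 5.1]{kurz_diam}}]
\label{thm_known}
If $x$ is feasible for $[q;w]$, then $\Vert x-w\Vert_1\le2\Delta/\mu$. If moreover
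$\Delta<q\le1-\Delta$, then $\Vert x-w\Vert_\infty\le3\Delta$.
\end{Theorem}

For the nucleolus the bound $2\Delta/\mu$ is due to Kurz, Napel, and Nohn \cite{knn}.
As a function of $\Delta$ and $q$ alone it is optimal up to a constant
\cite{kurz_approx,kurz_diam}. The closing section of \cite{kurz_approx} asks for the
best constants, for tighter bounds via the Laakso--Taagepera index
$L(w)=1/\sum_iw_i^2$ or other invariants, and for a treatment of games in which a few
large voters face many small ones.

Our main result, Theorem~\ref{thm_main}, replaces $\Delta$ by one of the numbers
$$
  \gamma_m=\max_i\,(w_i-w_{i+m}-w_{i+2m}-\cdots)\le\Delta .
$$
If $\Delta<q\le1-\Delta$, then every feasible $x$ satisfies
\begin{equation}\label{eq_main}
  \Vert x-w\Vert_1\le\frac{32\gamma_3}{\min\{q,1-q\}}
  \qquad\text{and}\qquad
  \Vert x-w\Vert_\infty\le88\gamma_3 .
\end{equation}
The hypothesis says that no voter can pass or block a motion alone. It cannot be
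dropped, and where it fails the bound $2\Delta/\mu$ is trivial. The gain over
Theorem~\ref{thm_known} can be exponential in $n$, see Table~\ref{table}. In
(\ref{eq_main}) one cannot replace $\gamma_3$ by $\gamma_2$
(Proposition~\ref{prop_examples}). Moreover, for each such pair $(q;w)$ the order
$\gamma_3/\mu$ is reached after the weights and the quota are changed by bounded
factors (Theorem~\ref{thm_lower}).

We prove three further bounds with small constants.
\begin{itemize}
\item For $\Delta<\mu$ every feasible vector is within
$\max\{4\Delta,\,2\Delta/(\mu+\sqrt{\mu^2-\Delta^2})\}$ of $w$. This is less than
$2\Delta/\mu$ unless $q=\frac12$, and its leading coefficient $\max\{4,1/\mu\}$ is
optimal (Corollary~\ref{cor_delta}).
\item For every integer $m>1/\mu$ the nucleolus is within $2\gamma_m/(\mu-1/m)$ of
$w$ (Theorem~\ref{thm_m}). The bound of \cite{knn} is the limit $m\to\infty$.
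\item For $\Delta<q\le1-\Delta$ the nucleolus and all feasible vectors are within
$4/(L(w)\mu)$ of $w$. For the nucleolus the constant $4$ is optimal
(Theorem~\ref{thm_lt}).
\end{itemize}

The nucleolus of games with major and minor voters was studied by Galil \cite{galil}.
For the Shapley--Shubik index there is Neyman's limit theorem \cite{neyman}, but
neither this index nor the Penrose--Banzhaf index admits a bound $c\Delta/\mu$
\cite{kurz_diam,kurz_note}, and we do not consider them. A qualitative relative of
(\ref{eq_main}) is due to Mackenzie \cite{mackenzie}. He shows that a monotonely
continuous qualitative probability has a unique representing measure if every atom is
matched by each of three disjoint groups of less likely events. There the space is
infinite and any two events can be compared, while we have finitely many voters and a
single threshold.

Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_results} treats the
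invariants, the lower bounds, and the upper bounds, in this order. Applications follow
in Section~\ref{sec_implications} and open problems in
Section~\ref{sec_conclusion}. The longer proofs are collected in
Appendix~\ref{sec_proofs}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Weighted games and power}
Let $N=\{1,\dots,n\}$. For $x\in\mathbb{R}^n$ and $S\subseteq N$ we write
$x(S)=\sum_{i\in S}x_i$, and we call $x$ \emph{normalized} if $x\ge0$ and $x(N)=1$.
In the game $[q;w]$ a coalition $S$ is \emph{winning} if $w(S)\ge q$ and
\emph{losing} otherwise. By a \emph{representation} we mean a pair $(q;w)$ with
$0<q<1$ and $w$ normalized. We number the voters so that $w_1\ge\dots\ge w_n$, put
$w_j=0$ for $j>n$, and use $\Delta$, $\mu$, and $L(w)$ as in the introduction.
Voter $i$ is a \emph{passer} if $\{i\}$ wins and a \emph{vetoer} if
$N\setminus\{i\}$ loses. Both kinds are absent exactly if $\Delta<q\le1-\Delta$.

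A normalized vector $x$, not necessarily sorted, is feasible if $[\bar q;x]=[q;w]$ for
some $\bar q>0$. Equivalently, $x(S)>x(T)$ for all winning $S$ and losing $T$. The
winning coalitions of the \emph{dual} game are the complements of the losing
coalitions. The dual game has the same feasible vectors and equals
$[1-q+\varepsilon;w]$ for all sufficiently small $\varepsilon>0$.

The \emph{least core}, called the nucleus in \cite{kurz_approx}, consists of the
normalized vectors $x$ that maximize $\min\{x(S):S\text{ winning}\}$. It contains the
nucleolus, taken over all normalized vectors. Comparison with $w$ shows that each of
its elements satisfies
\begin{equation}\label{eq_core}
  x(S)\ge q\quad\text{for all winning }S.
\end{equation}

\subsection{Distances}
For normalized $x$ and $w$ we have
\begin{equation}\label{eq_tv}
  \tfrac12\Vert x-w\Vert_1=\max_{S\subseteq N}\bigl(x(S)-w(S)\bigr)
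  =\max_{S\subseteq N}\bigl(w(S)-x(S)\bigr).
\end{equation}
The worst error that a representation-compatible index can make at $(q;w)$ is
$$
  r(q;w)=\sup\{\Vert x-w\Vert_1: x\text{ feasible for }[q;w]\}.
$$

\section{Bounds on the deviation between weights and power}\label{sec_results}

\subsection{Gap invariants of a weight vector}

\begin{Definition}
For an integer $m\ge1$ let $h_j=w_j+w_{j+m}+w_{j+2m}+\cdots$. The \emph{$m$-th gap}
of $w$ is $\gamma_m=\gamma_m(w)=\max_{i\in N}(w_i-h_{i+m})$.
\end{Definition}

The value of $m$ in $h_j$ will be clear from the context. Note that $h_j$ is
non-increasing in $j$. We call a set $\{k,\dots,n\}$ a \emph{tail}.

\begin{Lemma}\label{lem_gap}
\leavevmode
\begin{itemize}
\item[(i)] $0<\gamma_1\le\gamma_2\le\dots\le\Delta$, and $\gamma_m=\Delta$ for
$m\ge n$.
\item[(ii)] $w_i\le\gamma_m+\frac1m\sum_{j>i}w_j$ for all $i\in N$.
\item[(iii)] If $O$ is a tail and $0<s\le w(O)$, then there are $U,U'\subseteq O$
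with $w(U)<s\le w(U')\le w(U)+\gamma_1$.
\item[(iv)] If the voters of weight at most $\delta$ have total weight at least
$m\Delta$, then $\gamma_m\le\delta$.
\end{itemize}
\end{Lemma}
\begin{proof}
The last voter of positive weight shows $\gamma_1>0$, and the rest of (i) is
immediate. Part (ii) follows from $\sum_{j>i}w_j=h_{i+1}+\dots+h_{i+m}\ge mh_{i+m}$.

For (iii) we use the classical induction on the size of the tail to show that
consecutive subset weights differ by at most $\gamma_1$. Let $\Sigma$ be the set of
subset weights of $\{k+1,\dots,n\}$ and $t=\max\Sigma$. Adding voter $k$ gives
$\Sigma\cup(w_k+\Sigma)$. A gap of this set lies in $[0,t]$, lies in $[w_k,w_k+t]$,
or has length $w_k-t\le\gamma_1$.

For (iv) let $k$ be the first voter of weight at most $\delta$. Then
$h_k\ge\frac1m\sum_{j\ge k}w_j\ge\Delta$, so $h_{i+m}\ge h_{k+m}\ge\Delta-\delta$ for
$i<k$. For $i\ge k$ we have $w_i\le\delta$.
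\end{proof}

\subsection{Lower bounds}

A margin between winning and losing coalitions leaves room to move the weights.

\begin{Lemma}\label{lem_margin}
Suppose that $w(S)-w(T)\ge\varepsilon>0$ for all winning $S$ and losing $T$. Then
$r(q;w)\ge a(1-a)\min\{1,\varepsilon/\mu\}$ for every $A\subseteq N$, where $a=w(A)$.
\end{Lemma}
\begin{proof}
Let $0<\eta<\min\{1,\varepsilon/\mu\}$ and multiply the weights in $A$ by $1+\eta$.
For winning $S$ and losing $T$ we have $w(T\setminus S)\le\min\{w(T),1-w(S)\}\le\mu$,
so $S$ remains heavier than $T$. After normalization we obtain a feasible vector at
distance $2\eta a(1-a)/(1+\eta a)\ge\eta a(1-a)$ from $w$.
\end{proof}

\begin{Theorem}\label{thm_lower}
For every representation $(q;w)$ with $\Delta\le\mu$ there is a representation
$(q';w')$ such that $q'$, $1-q'$, and all $w'_j$ are within a factor $10$ of $q$,
$1-q$, and $w_j$, respectively, and
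$$
  r(q';w')\ge\frac{\gamma_3(w)}{1000\min\{q,1-q\}}.
$$
\end{Theorem}
\begin{proof}
We round the large weights to a lattice, shrink the others, and apply
Lemma~\ref{lem_margin}. The details are in Appendix~\ref{sec_proofs}.
\end{proof}

Consider any general upper bound on $r$ that changes by a bounded factor under such
modifications, as $2\Delta/\mu$ does. By Theorem~\ref{thm_lower} it is at least a
constant multiple of $\gamma_3/\mu$ at \emph{every} representation with
$\Delta\le\mu$.

The next examples delimit the step $m$ and the constants. Part (ii) perturbs symmetric
games, as the lower bounds in \cite{kurz_approx,kurz_diam} do.

\begin{Proposition}\label{prop_examples}
There are sequences of representations without passers and vetoers with the following
properties.
\begin{itemize}
\item[(i)] $q=\frac12$, $\gamma_2\to0$, and $r(q;w)\ge1-o(1)$.
\item[(ii)] For any given $q_0\in(0,1)$: $q\to q_0$, $\Delta\to0$, and
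$r(q;w)\ge(1-o(1))\max\{4,1/\mu\}\Delta$.
\item[(iii)] For any given $m\ge2$: $\mu\to1/m$, $\gamma_m\to0$, $L(w)\to4m$, and
$\Vert x-w\Vert_1\ge1-o(1)$ for all $x$ in the least core.
\end{itemize}
\end{Proposition}
\begin{proof}
We give weights and quotas before normalization.

(i) Take two voters of each of the weights $2^k,2^{k-1},\dots,1$ and the quota
$2^{k+1}-1$, which is half of the total weight $W$. Then $\gamma_2=1/W$. A coalition
wins if it contains both of the voters $1$ and $2$, and it loses if it contains
neither. So the game is unchanged if the same positive number is added to these two
weights and to the quota. This yields feasible vectors tending to
$(\frac12,\frac12,0,\dots,0)$, whose distance from $w$ tends to $1$ as $k\to\infty$.

(ii) By duality let $q_0\le\frac12$. In the following two families $M\to\infty$, and
a coalition wins exactly if it has at least $k$ members. First take $M$ voters of
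weight $1$, one voter of weight $1/M$, and the quota $k-1+1/M$, where
$k=\lceil q_0M\rceil$. Raising the last weight to $2-1/M$ and the quota to $k$
preserves the game and moves the normalized vector by $(4+o(1))\Delta$. Second, take
$M$ voters of weight $k+1$, $M$ voters of weight $k$, and the quota $k^2$, where
$k=\lceil2q_0M\rceil$. Exchanging the two weights preserves the game and moves the
normalized vector by $2/(2k+1)$, while $\Delta/q=(k+1)/k^2$.

(iii) For $k\to\infty$ take $m$ heavy voters of weight $k$ and $m(k-1)-1$ light
voters of weight $1$. The total weight is $W=m(2k-1)-1$, and the quota is
$W-(2k-1)$. Then $\mu\to1/m$, $\gamma_m\le2/W$, and $L(w)\to4m$. A winning coalition
misses at most one heavy voter, so an equal split among the heavy voters gives it at
least $1-1/m$. Hence $x(U)\le1/m$ whenever $x$ is in the least core and $U$ consists
of one heavy and $k-1$ light voters. For each light voter $i$ there are $m$ such sets
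that cover $i$ twice and every other voter once. Thus $1+x_i\le1$. So the light voters
receive nothing, although their relative weight tends to $\frac12$.
\end{proof}

\subsection{Upper bounds}

Our tool is a lottery over coalitions with prescribed membership probabilities and
almost constant weight. For arbitrary probabilities, dependent rounding keeps the
weight within one item of its mean, see \cite{aziz}. We need much more accuracy, and
obtain it for probabilities bounded away from $0$ and $1$. The construction is a
fractional version of Graham's rule \cite{graham} of giving the longest remaining job
to the least loaded machine.

\begin{Lemma}\label{lem_round}
Let $m\ge2$ and $y\in[\frac1m,1-\frac1m]^n$. There is a random coalition $R$ with
$\Pr(i\in R)=y_i$ for all $i\in N$ such that any two possible values of $w(R)$ differ
by at most $\gamma_m$. In particular, $R$ always wins if $w\cdot y\ge q+\gamma_m$, and
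$R$ always loses if $w\cdot y\le q-\gamma_m$.
\end{Lemma}
\begin{proof}
Write $\ell_j(S)=w(S\cap\{1,\dots,j\})$. We treat the voters in the order
$1,\dots,n$. Given the distribution of $R\cap\{1,\dots,j-1\}$, we sort its outcomes by
weight and add voter $j$ to the lightest portion of probability $y_j$, splitting one
outcome if necessary. The support $\mathcal F$ of $R$ then satisfies
\begin{equation}\label{eq_greedy}
  \ell_{j-1}(S)\le\ell_{j-1}(T)\quad\text{whenever }S,T\in\mathcal F
  \text{ and }j\in S\setminus T.
\end{equation}
Let $\rho_j=\max_{S,T\in\mathcal F}(\ell_j(S)-\ell_j(T))$. We prove
$\rho_j\le\gamma_m+h_{j+1}$ by induction on $j$. For $j=n$ this is the first
assertion. We may assume $\rho_j>0$, so that $j\ge1$. Put
$I=\{j-m+1,\dots,j\}\cap N$, and say that two coalitions \emph{differ at} $i$ if
exactly one of them contains $i$.

\smallskip
\emph{Claim. There are $i\in I$ and $S',T'\in\mathcal F$ that differ at $i$ and
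satisfy $\ell_i(S')-\ell_i(T')\ge\rho_j$.}
\smallskip

Choose $S,T\in\mathcal F$ with $\ell_j(S)-\ell_j(T)=\rho_j$. If they differ somewhere
in $I$, take the last such index $i$ and $(S',T')=(S,T)$. Otherwise they agree on $I$,
and $\rho_j>0$ implies $|I|=m$. At each index, $R$ differs from $S$ with probability
at least $1/m$. So the number of differences in $I$ has expectation at least $1$. This
number is $0$ with positive probability, hence some $U\in\mathcal F$ differs from $S$
at two or more indices of $I$. Let $i<i'$ be the first two. Then $S$, $T$, and $U$
agree strictly between $i$ and $i'$, and $\ell_i(S)-\ell_i(T)=\rho_j$. Now apply
(\ref{eq_greedy}) at $i'$. If $i'\in U$, then $i'\notin T$ and
$\ell_i(U)\le\ell_i(T)$, so we take $(S',T')=(S,U)$. If $i'\notin U$, then $i'\in S$
and $\ell_i(S)\le\ell_i(U)$, so we take $(S',T')=(U,T)$. This proves the claim.

If $i\in S'\setminus T'$, then (\ref{eq_greedy}) gives
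$\rho_j\le w_i\le\gamma_m+h_{i+m}$. If $i\in T'\setminus S'$, then the induction
hypothesis gives
$$
  \rho_j\le\rho_{i-1}-w_i\le\gamma_m+h_i-w_i=\gamma_m+h_{i+m}.
$$
Since $i+m\ge j+1$, the induction is complete.

Finally, $w(R)$ has mean $w\cdot y$. It is either constant or takes values strictly on
both sides of its mean. So all its values differ from $w\cdot y$ by less than
$\gamma_m$.
\end{proof}

For $m>1/\mu$ the lemma allows us to work with fractional coalitions.

\begin{Theorem}\label{thm_m}
Let $(q;w)$ be a representation and $m>1/\mu$ an integer. Put
$\hat\mu=\frac{m\mu-1}{m-2}$ and $\hat\gamma=\frac{m\gamma_m}{m-2}$.
\begin{itemize}
\item[(i)] Every $x$ in the least core, in particular the nucleolus, satisfies
$$\Vert x-w\Vert_1\le\frac{2\hat\gamma}{\hat\mu}=\frac{2\gamma_m}{\mu-1/m}.$$
\item[(ii)] If $\hat\gamma<\hat\mu$, then
$$
  r(q;w)\le\max\Bigl\{4\hat\gamma,\;
  \frac{2\hat\gamma}{\hat\mu+\sqrt{\hat\mu^2-\hat\gamma^2}}\Bigr\}.
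$$
The maximum equals $4\hat\gamma$ if $\hat\mu\ge\frac14+\hat\gamma^2$.
\end{itemize}
\end{Theorem}
\begin{proof}
We apply Lemma~\ref{lem_round} to vectors $y$ that favor either the voters with
$x_i<w_i$ or the remaining ones. This is a fractional and two-sided form of the
comparison used in \cite{knn,kurz_approx,kurz_diam}. The computation is in
Appendix~\ref{sec_proofs}.
\end{proof}

By Proposition~\ref{prop_examples}(iii), the nucleolus admits no bound
$c\gamma_m/\mu$ with fixed $m$, and the coefficient of $\gamma_m$ has to be unbounded
near $\mu=1/m$. Letting $m\to\infty$ in part (ii) gives the following.

\begin{Corollary}\label{cor_delta}
If $\Delta<\mu$, then
$r(q;w)\le\max\bigl\{4\Delta,\;2\Delta/(\mu+\sqrt{\mu^2-\Delta^2})\bigr\}$.
\end{Corollary}

This bound equals $(1+O(\Delta^2/\mu^2))\max\{4,1/\mu\}\Delta$. By
Proposition~\ref{prop_examples}(ii), the coefficient $\max\{4,1/\mu\}$ cannot be
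replaced by a continuous function of $q$ that is smaller at some point.

For feasible vectors, in contrast to the nucleolus, the step $m=3$ suffices even if
the quota is close to $0$ or $1$.

\begin{Theorem}\label{thm_main}
Let $(q;w)$ be a representation without passers and vetoers. Every feasible vector $x$
satisfies
$$
  \Vert x-w\Vert_1\le\frac{32\,\gamma_3(w)}{\min\{q,1-q\}}
  \qquad\text{and}\qquad
  \Vert x-w\Vert_\infty\le88\,\gamma_3(w).
$$
In particular, this holds for the value of each representation-compatible power index.
\end{Theorem}
\begin{proof}
We apply Theorem~\ref{thm_m} to a tail of weight about $2q$ and then use this tail to
measure the remaining voters. Appendix~\ref{sec_proofs} contains the full argument.
\end{proof}

Proposition~\ref{prop_examples}(i) rules out such bounds for $\gamma_2$. To see that
passers must be excluded, let $q=w_1=\frac14$ and let all other weights be at most
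$\delta$. Then $\gamma_3\le\delta$ by Lemma~\ref{lem_gap}(iv). But the first weight
can be raised at will, so $r(q;w)\ge\frac32$. The dual game shows the same for
vetoers.

Finally, the bound $4\Delta/\mu$ of \cite{kurz_approx} remains valid with the smaller
number $1/L(w)=\sum_iw_i^2$ in place of $\Delta$, provided that there are no passers
and vetoers.

\begin{Theorem}\label{thm_lt}
Let $(q;w)$ be a representation without passers and vetoers. If $x$ is feasible or
lies in the least core, then
$$
  \Vert x-w\Vert_1\le\frac{4}{L(w)\min\{q,1-q\}}.
$$
For the nucleolus the constant $4$ cannot be decreased.
\end{Theorem}
\begin{proof}
The inequality is proved in Appendix~\ref{sec_proofs} by sampling along a circle, in
the spirit of systematic sampling \cite{madow}. In
Proposition~\ref{prop_examples}(iii) its right-hand side tends to $1$, which gives
the last statement.
\end{proof}

\section{Consequences of the upper bounds}\label{sec_implications}

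Theorem~\ref{thm_known} yields convergence only if $\Delta\to0$. Our bounds allow
large voters to persist. They also control the quotient of power and weight for a
single voter, without requiring other voters of the same weight.

\begin{Corollary}\label{cor_islands}
Let $(q;w)$ have no passers and vetoers, and suppose that the voters of weight at most
$\delta$ have total weight at least $3\Delta$. Then every feasible $x$ satisfies
$$
  \Vert x-w\Vert_1\le\frac{32\delta}{\mu}
  \qquad\text{and}\qquad
  \Bigl|\frac{x_i}{w_i}-1\Bigr|\le\frac{88\delta}{w_i}\quad\text{whenever }w_i>0.
$$
If $q=\frac12$, then $\Vert x-w\Vert_1\le12\delta$ for all feasible $x$ and all $x$ in
the least core.
\end{Corollary}
\begin{proof}
Lemma~\ref{lem_gap}(iv) gives $\gamma_3\le\delta$, and Theorem~\ref{thm_main} applies.
For $q=\frac12$ we may assume $\delta<\frac16$ and use Theorem~\ref{thm_m} with $m=3$,
$\hat\mu=\frac12$, and $\hat\gamma=3\gamma_3$.
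\end{proof}

With $\Delta=0.2$ and $\delta=10^{-4}$ this is the estimate of 0.12\% from the
introduction. A division into large and small voters is not needed, as
Table~\ref{table} shows.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$w_i$ proportional to & $\Delta$ & $1/L(w)$ & $\gamma_3$\\
\hline
$n+1-i$ & $1/n$ & $1/n$ & $1/n^2$\\
$1/i$ & $1/\log n$ & $1/\log^2n$ & $1/(n\log n)$\\
$2^{-i/3}$ & $1$ & $1$ & $2^{-n/3}$\\
\hline
\end{tabular}
\medskip
\caption{Orders of magnitude of the invariants as $n\to\infty$.}\label{table}
\end{table}

In each row $\gamma_3$ has the order of $w_n$, which is always a lower bound for it.
In the first row $w_i-w_{i+3}\le3w_n$. In the second row
Lemma~\ref{lem_gap}(iv) applies for large $n$ to the voters $i\ge n/21$, because
$\ln21>3$. In the third row $w_i-h_{i+3}$ is always one of the last three weights.
For the first row we can also use Lemma~\ref{lem_margin} with $\varepsilon=w_n$. So
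there $r(q;w)=\Theta(1/(n^2\mu))$, uniformly for $\Delta<q\le1-\Delta$.

\section{Conclusions and open problems}\label{sec_conclusion}

In games without passers and vetoers, the error of a representation-compatible index
is controlled by the third gap of the weights. For the nucleolus the $m$-th gap with
$m>1/\mu$ plays this role. These invariants can be read off from the sorted weights in
linear time.

We do not expect the constants $32$ and $88$ to be optimal. We also do not know the
best constant in Theorem~\ref{thm_lt} for feasible vectors. Another question concerns
weights proportional to $\lambda^{-i}$ with $\lambda>1$: for which $\lambda$ does
$r(\frac12;w)$ tend to zero? By Theorem~\ref{thm_main} it does for
$\lambda\le2^{1/3}$, since then $\gamma_3\le w_{n-2}$.

\appendix

\section{Postponed proofs}\label{sec_proofs}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $i$ attain the maximum in the definition of $\gamma_3$ and put $u=w_i$. Then
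$\gamma_3\le u\le\mu$ and $h_{i+3}<u$, so $\sum_{j>i}w_j\le2u+3h_{i+3}<5u$. Define
$\omega_j=u\lfloor w_j/u\rfloor$ for $j\le i$ and $\omega_j=w_j/10$ for $j>i$. We have
$w_j/10\le\omega_j\le w_j$. Hence $W=\omega(N)\in[\frac1{10},1]$, and $w'=\omega/W$ is
within a factor $10$ of $w$ in each coordinate.

Write $W=Ku+\sigma$, where $K\ge1$ is an integer and
$\sigma=\sum_{j>i}\omega_j<u/2$. Among the numbers $(k-\frac14)u$ with
$k\in\{1,\dots,K\}$ let $Q$ be one closest to $qW$, and put $q'=Q/W$. Then
$|Q-qW|\le3u/4$ and $\min\{Q,W-Q\}\ge u/4$. This gives
$q/4\le q'\le q+7.5u\le8.5q$, and likewise $(1-q)/4\le1-q'\le8.5(1-q)$.

All numbers $\omega(S)$ lie in $u\mathbb{Z}+[0,\sigma]$. So
Lemma~\ref{lem_margin} applies to $(q';w')$ with $\varepsilon=u/2$. Since
$\Delta\le\frac12$, some initial segment $A$ of $N$ has
$\frac14\le w(A)\le\frac34$, and then $\frac1{40}\le w'(A)\le\frac{39}{40}$. Therefore
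\[
  r(q';w')\ge\frac{39}{1600}\cdot\frac{u}{17\mu}\ge\frac{\gamma_3}{1000\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_m}]
Note that $m\ge3$. Put $p=\frac{mq-1}{m-2}$, so that $\hat\mu=\min\{p,1-p\}>0$. As (i)
is trivial for $\hat\gamma\ge\hat\mu$, we assume $\hat\gamma<\hat\mu$ in both parts. We
also assume $x\ne w$.

For $z\in[0,1]^n$ the vector $y=\frac1m\mathbf 1+\frac{m-2}{m}z$ lies in
$[\frac1m,1-\frac1m]^n$, and $w\cdot z=p\pm\hat\gamma$ is equivalent to
$w\cdot y=q\pm\gamma_m$. The random coalition of Lemma~\ref{lem_round} satisfies
$\mathbb{E}\,x(R)=\frac1m+\frac{m-2}m\,x\cdot z$. Hence, whenever $z,z'\in[0,1]^n$
satisfy $w\cdot z=p+\hat\gamma$ and $w\cdot z'=p-\hat\gamma$, we have
\begin{equation}\label{eq_frac}
  x\cdot z\ge p\ \text{ if $x$ satisfies (\ref{eq_core})},\qquad
  x\cdot z\ge x\cdot z'\ \text{ if $x$ is feasible}.
\end{equation}

Let $B=\{i:x_i<w_i\}$, $b=w(B)$, and $D=b-x(B)=\frac12\Vert x-w\Vert_1$, so that
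$0<D\le b\le1$. For $0<s<1$ define
$$
  z(s)=\begin{cases}\frac sb\mathbf 1_B,& s\le b,\\[2pt]
  \mathbf 1_B+\frac{s-b}{1-b}\mathbf 1_{N\setminus B},& s>b,\end{cases}
  \qquad
  \tau(s)=\begin{cases}\frac sb,& s\le b,\\[2pt] \frac{1-s}{1-b},& s>b.\end{cases}
$$
Then $z(s)\in[0,1]^n$, $w\cdot z(s)=s$, and $x\cdot z(s)=s-D\tau(s)$.

(i) With $z=z(p+\hat\gamma)$, (\ref{eq_frac}) gives
$D\tau(p+\hat\gamma)\le\hat\gamma$. If $p+\hat\gamma\le b$, then $Dp\le\hat\gamma$.
Otherwise $D(1-p-\hat\gamma)\le\hat\gamma(1-b)\le\hat\gamma(1-D)$, that is,
$D(1-p)\le\hat\gamma$. In both cases $2D\le2\hat\gamma/\hat\mu$.

(ii) Take $z=z(p+\hat\gamma)$ and $z'=\mathbf 1-z(1-p+\hat\gamma)$. With
$s_1=\hat\mu+\hat\gamma$ and $s_2=1-\hat\mu+\hat\gamma$, (\ref{eq_frac}) becomes
$$
  D\bigl(\tau(s_1)+\tau(s_2)\bigr)\le2\hat\gamma .
$$
If $b\ge s_2$, the bracket is $(1+2\hat\gamma)/b\ge1$, so $D\le2\hat\gamma$. If
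$b<s_1$, then $D(1-2\hat\gamma)\le2\hat\gamma(1-b)\le2\hat\gamma(1-D)$, and again
$D\le2\hat\gamma$. If $s_1\le b<s_2$, the Cauchy--Schwarz inequality shows that the
bracket is
$$
  \frac{\hat\mu+\hat\gamma}{b}+\frac{\hat\mu-\hat\gamma}{1-b}
  \ge\Bigl(\sqrt{\hat\mu+\hat\gamma}+\sqrt{\hat\mu-\hat\gamma}\Bigr)^2
  =2\hat\mu+2\sqrt{\hat\mu^2-\hat\gamma^2}.
$$
This proves the bound. Finally, $\hat\mu\ge\frac14+\hat\gamma^2$ is equivalent to
$\hat\mu^2-\hat\gamma^2\ge(\frac12-\hat\mu)^2$, which gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
If $q>\frac12$, we pass to the dual game. For small $\varepsilon$ its quota
$1-q+\varepsilon$ is at most $\frac12$ and exceeds both $\Delta$ and $\mu$. So we may
assume $\Delta<q\le\frac12$. Write $\gamma=\gamma_3(w)$. In Steps 1 to 4 we assume
$\gamma<q/16$, since otherwise the first bound is at least $2$ and holds trivially.

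\smallskip
\emph{Step 1: the ruler.} Let $O=\{k,\dots,n\}$ be the shortest tail whose weight $t$
is at least $\sqrt3\,q$. Lemma~\ref{lem_gap}(ii) gives
$$
  \sqrt3\,q\le t\le\gamma+\tfrac43(t-w_k)
  <\Bigl(\tfrac1{16}+\tfrac4{\sqrt3}\Bigr)q<\tfrac{19}8\,q .
$$
As $O$ wins, we have $x(O)>0$. Let $\tilde x$ be the multiple of $x$ with
$\tilde x(O)=t$, and choose $\tilde q$ with $[\tilde q;\tilde x]=[q;w]$. Put
$e=\tilde x-w$, so that $e(O)=0$.

The restriction of the game to the subsets of $O$ has the representation
$(q/t;w|_O/t)$, and $\tilde x|_O/t$ is feasible for it. Its quota lies in
$(\frac8{19},\frac1{\sqrt3}]$, and its third gap is at most $\gamma/t$ because $O$ is
a tail. So Theorem~\ref{thm_m}(ii) applies to it with $m=3$,
$\hat\mu>\frac5{19}$, and $\hat\gamma\le3\gamma/t<\frac{\sqrt3}{16}$. Since
$\frac14+\frac3{256}<\frac5{19}$, we obtain
$\sum_{i\in O}|e_i|\le4\hat\gamma t\le12\gamma$. Together with $e(O)=0$ this yields
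\begin{equation}\label{eq_ruler}
  |e(U)|\le6\gamma\quad\text{for all }U\subseteq O.
\end{equation}

\emph{Step 2: the quota.} Both numbers $(q\pm\gamma)/t$ lie in $[\frac13,\frac23]$. We
apply Lemma~\ref{lem_round} to the restricted game with all $y_i$ equal to one of
them. This gives a random winning coalition with $\mathbb{E}\,\tilde x(R)=q+\gamma$
and a random losing coalition with $\mathbb{E}\,\tilde x(R)=q-\gamma$. Hence
$|\tilde q-q|\le\gamma$.

\smallskip
\emph{Step 3: losing coalitions outside the ruler.} Let $T\subseteq N\setminus O$ be
losing, so that $0<q-w(T)\le t$. By Lemma~\ref{lem_gap}(i) and (iii) there are
$U,U'\subseteq O$ with
$$
  q-\gamma\le w(T\cup U)<q\le w(T\cup U')\le q+\gamma .
$$
Then $\tilde x(T\cup U)<\tilde q\le\tilde x(T\cup U')$. Step 2 gives
$e(T\cup U)\le2\gamma$ and $e(T\cup U')\ge-2\gamma$. With (\ref{eq_ruler}) we conclude
\begin{equation}\label{eq_losing}
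  |e(T)|\le8\gamma .
\end{equation}

\emph{Step 4: arbitrary coalitions.} Let $S\subseteq N$. Since all singletons lose, we
can partition $S\setminus O$ into losing coalitions. Take such a partition with the
least number $\kappa$ of parts. If $\kappa\ge2$, then the union of any two parts wins,
and averaging over all pairs gives $\kappa q/2\le w(S\setminus O)\le1-q$. So
$\kappa\le2/q-2$, which is also true for $\kappa\le1$. From (\ref{eq_ruler}) and
(\ref{eq_losing}) we get
\begin{equation}\label{eq_all}
  |e(S)|\le6\gamma+8\kappa\gamma\le16\gamma/q .
\end{equation}
If $\tilde x\ge x$, then $x(S)-w(S)\le e(S)$ for all $S$. Otherwise $\tilde x\le x$,
and $w(S)-x(S)\le-e(S)$ for all $S$. In both cases (\ref{eq_tv}) and (\ref{eq_all})
give $\Vert x-w\Vert_1\le32\gamma/q$.

\smallskip
\emph{Step 5: the maximum norm.} First let $\gamma\le q/22$, so that the previous
steps apply. For every voter $i$ they give $|e_i|\le8\gamma$ and
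$w_i|e(N)|\le16\gamma$, and also $1+e(N)\ge\frac3{11}$. Since $x=\tilde x/(1+e(N))$,
$$
  |x_i-w_i|=\frac{|e_i-w_i\,e(N)|}{1+e(N)}\le88\gamma .
$$
Now let $\gamma>q/22$, and let $\bar q$ be a quota for $x$. A minimal winning coalition
has weight less than $q+\Delta<2q$. Removing such coalitions one after another, we
find at least $\lfloor1/(2q)\rfloor\ge1/(4q)$ disjoint winning coalitions. So
$\bar q\le4q$. As there is no passer, we have $0\le x_i<\bar q$ and $0\le w_i<q$.
Hence $|x_i-w_i|\le4q<88\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lt}]
Write $H(C)=\sum_{i\in C}w_i^2$. It suffices to show
$\Vert x-w\Vert_1\le4H(N)/\mu$ whenever $\Delta\le1-q$ and the normalized vector $x$
satisfies (\ref{eq_core}). This covers the least core and the feasible vectors with a
quota $\bar q\ge q$. If $x$ is feasible with a quota $\bar q<q$, then both assumptions
hold for the dual game $[1-q+\varepsilon;w]$ with small $\varepsilon$, and we let
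$\varepsilon\to0$.

Given $C\subseteq N$ and $0<s\le w(C)$, arrange the voters of $C$ as consecutive closed
arcs of lengths $w_i$ on a circle of circumference $w(C)$. Let $J$ be a uniformly
random closed arc of length $s$. The voters whose arcs meet $J$ have total weight at
least $s$, and $i$ is among them with probability at most $(s+w_i)/w(C)$. The voters
whose arcs lie in $J$ have total weight at most $s$, and $i$ is among them with
probability at least $(s-w_i)/w(C)$.

Put $d=x-w$, $B=\{i:d_i<0\}$, $A=N\setminus B$, and
$D=d(A)=\frac12\Vert x-w\Vert_1$. If $w(B)\ge q$, the first random set with $C=B$ and
$s=q$ always wins. Taking expectations in (\ref{eq_core}) gives
$$
  q\,w(B)\le\sum_{i\in B}x_i(q+w_i)\le q\bigl(w(B)-D\bigr)+H(B),
$$
so $D\le H(N)/q$.

Now let $w(A)>1-q$. We have to show $D\le2H(A)/(1-q)$. For the rest of the proof we
divide $w$ and $x$ by $1-q$, and let $d$ and $H$ refer to the rescaled vectors. Then
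$w_i\le1$ for all $i$, and by (\ref{eq_core}), $w(U)\le1$ implies $x(U)\le1$. We prove
by induction on $|C|$ that
$$
  d(C)\le2H(C)\quad\text{for all }C\subseteq A\text{ with }w(C)>1 .
$$
The case $C=A$ is the desired inequality. The second random set with $s=1$ gives
$\sum_{i\in C}x_i(1-w_i)\le w(C)$, that is,
\begin{equation}\label{eq_circle}
  \sum_{i\in C}d_i(1-w_i)\le H(C).
\end{equation}
Note that $|C|\ge2$ and that $d\ge0$ on $C$. Let $\alpha\ge\beta$ be the two largest
weights in $C$, and let $j\in C$ have weight $\alpha$. If $\alpha\le\frac12$, then
(\ref{eq_circle}) suffices. So let $\alpha>\frac12$. If $w(C\setminus\{j\})>1$, we use
the induction hypothesis and $d_j\le1-\alpha\le2\alpha^2$. Otherwise $x(C)\le2$, so
$d(C)<1$. This settles the case $\alpha+\beta\ge1$, in which
$2H(C)\ge(\alpha+\beta)^2\ge1$.

It remains to treat $\alpha+\beta<1$. Let $U\subseteq C$ be maximal subject to
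$j\in U$ and $w(U)\le1$. Then $U\ne C$, so $w(U)>1-\beta$ and
$$
  d_j\le d(U)\le1-w(U)<\beta\le\tfrac14+\beta^2\le H(C).
$$
Now (\ref{eq_circle}) and $\alpha-\beta<1-2\beta$ give
\[
  (1-\beta)\,d(C)\le H(C)+(\alpha-\beta)d_j\le2(1-\beta)H(C).\qedhere
\]
\end{proof}

\end{document}
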